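\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ch}{\mathsf{C}}
\newcommand{\KL}{\mathsf{K}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Local asymptotic normality and a sharp efficiency threshold for McKean--Vlasov diffusions with a hyperbolic chaotic attractor}
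\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ independent copies of a McKean--Vlasov diffusion on the torus, sampled at high frequency over a long interval $[0,T]$. The drift is smooth and depends on a scalar parameter, and the noise is additive and known. We assume that the law of the process approaches a uniformly hyperbolic chaotic attractor with one unstable direction, and that the parameter excites this direction. The Fisher information then grows exponentially in $T$, and local asymptotic normality (LAN) holds with no relation between $N\to\infty$, $T$ and the sampling step. The resulting efficiency bound is not always attainable. Let $\kappa^*$ be the least Chernoff information between two orbits of the attractor, which we show to be positive and finite. If $(\log T)/N$ stays below $\kappa^*$ by a fixed margin, there is an estimator that is efficient uniformly on a neighbourhood of the parameter. If it stays above $\kappa^*$ by a fixed margin, every estimator misses the LAN rate by an exponential factor, in the local minimax sense. Under the same assumptions, of the order of $\log\log M$ tagged particles from a system of $M$ interacting particles, observed for a time of order $\log M$, determine the parameter locally up to an error of order $M^{-1/2}$.
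\end{abstract}

\section{Introduction}\label{sec1}

McKean--Vlasov equations describe a typical member of a large interacting population. Their marginal laws solve a nonlinear Fokker--Planck equation and need not converge, even on a compact space with elliptic noise. Mean-field models can oscillate \cite{LP}, and they can be chaotic. Parameter fitting in a chaotic regime has recently been explored numerically for neural networks \cite{RP}. This paper studies the statistical theory of such a regime. We consider the independent processes
\begin{equation}\label{model}
dX^i_t=b_\theta(X^i_t,\mu^\theta_t)\,dt+dW^i_t,\qquad X_0^i\sim\mu_0,\qquad i=1,\dots,N,
\end{equation}
on $\T^d=(\R/2\pi\mathbb Z)^d$. Here $\mu^\theta_t$ is the law of $X^i_t$, the law $\mu_0$ is known, the $W^i$ are independent Brownian motions, and $\theta$ belongs to a compact interval $\Theta$. The data are
\begin{equation}\label{data}
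\big(X^i_{t_k}\big)_{k=0,\dots,n}^{i=1,\dots,N},\qquad t_k=k\Delta_n,
\end{equation}
and, unless stated otherwise, limits are taken as $n\to\infty$ with
\begin{equation}\label{regime}
\Delta_n\to0,\qquad T=n\Delta_n\to\infty,\qquad N=N_n\to\infty .
\end{equation}

Local asymptotic normality (LAN) at rate $r_n$ means that the log-likelihood ratio between $\theta+u/r_n$ and $\theta$ equals $uZ_n-u^2/2+o_{\P}(1)$, with $Z_n$ asymptotically standard normal. By the H\'ajek--Le Cam theory \cite{LY}, the law $\mathcal N(0,1)$ is then the best possible limit of $r_n(\widehat\theta_n-\theta)$. Heidari and Podolskij \cite{HP} proved LAN for discretely observed McKean--Vlasov diffusions on $\R^d$, with $T$ fixed and parameters in both coefficients. Their Fisher information involves the sensitivity $\partial_\theta\mu^\theta_t$ of the law. This term is absent when a whole interacting particle system is observed \cite{AHPP,DH,NPK}. On a fixed interval it only changes a constant. If the flow of laws is chaotic, however, it grows exponentially, and the Fisher information suggests that $\theta$ can be estimated with an error exponentially small in $T$. We ask whether this is true.

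We answer the question when the law approaches a uniformly hyperbolic attractor with one unstable direction which the parameter excites (Assumptions \ref{A1}--\ref{A3}). These assumptions hold for a class of Kuramoto-type models with trigonometric pair interactions. Our results, which are local in the parameter, are as follows.
\begin{enumerate}[label=(\alph*)]
\item LAN holds throughout the regime \eqref{regime}, at a rate at least of order $\sqrt N e^{\lambda T}$ with $\lambda>0$.
\item Attainability of the LAN bound has a sharp threshold at $\log T=\kappa^*N$. The constant $\kappa^*\in(0,\infty)$ is the least Chernoff information between two orbits of the attractor. Below the threshold we construct an efficient estimator. Above it, the minimax error exceeds the LAN prediction by an exponential factor.
\item Above the threshold, and as long as $\log\log T=o(N)$, the local minimax error is $\exp(-e^{(\kappa^*+o(1))N})$. If $N$ is fixed, the minimax error decays at most polynomially in $T$.
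\item In a system of $M$ interacting particles with $N^2T^3=o(M)$, the paths of $N$ tagged particles are close in total variation to the model \eqref{model} at a \emph{random} parameter $\theta+O_\P(M^{-1/2})$. As a result, of the order of $\log\log M$ tagged particles, observed for a time of order $\log M$, give an error $O_\P(M^{-1/2})$. Observing all $M$ particles for that time gains at most a factor $\sqrt{\log M}$.
\end{enumerate}

Long-time inference for McKean--Vlasov equations has been developed mainly under convergence to an equilibrium, where the rates are polynomial in $T$ \cite{GL,SKPP}. The closest earlier work concerns deterministic chaotic maps observed with additive noise. Berliner \cite{Ber} described their irregular likelihoods, and \cite{MMNP} proved consistency of maximum likelihood estimation. It is known in information theory that the exponentially small Cram\'er--Rao bound for the initial condition of a chaotic map is spoiled by rare large errors \cite{CW,HM}. Lalley \cite{Lal} showed that homoclinic pairs of orbits prevent the recovery of the state of an Axiom~A system under Gaussian noise, and our lower bound builds on his idea. To our knowledge, neither a sharp threshold for efficiency nor the statements (a), (c) and (d) have been obtained before.

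The main difficulty is that the model contains only the one-parameter family of paths $(\mu^\theta_t)_{t\ge0}$, all with the same initial point. To use the dynamics we prove that every approximate orbit which starts along one of these paths is shadowed by another one (Lemma \ref{lem:shadow}). This adapts the shadowing and specification arguments of hyperbolic dynamics \cite{Bow,FH}, with corrections made through the parameter as in the control of chaos \cite{OGY}. The lemma lets us place a hypercube of testing problems inside $\Theta$, and it also gives (d). The matching upper bound applies Hoeffding's test \cite{Hoe} to every time window and finishes with Le Cam's one-step correction.

Section \ref{sec2} contains the notation, the assumptions, an example and some facts on testing. The results are stated in Section \ref{sec3} and proved in Section \ref{sec4}.

\section{Notation and assumptions}\label{sec2}

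\subsection{Notation}

The letters $c,C$ denote positive constants, not necessarily the same at each occurrence, that do not depend on $n,N,M,T$ or $\theta$. We fix an interior point $\theta^0$ of $\Theta$ and an integer $\nu>d/2+2$. The Sobolev space $H^\nu(\T^d)$ is an algebra embedded in $C^2$. We write $\|\cdot\|$ for the norm of its dual $H=H^{-\nu}(\T^d)$, $\langle\cdot,\cdot\rangle$ for the pairing, and $H_0=\{v\in H:\langle v,1\rangle=0\}$. The set $\cP$ of probability measures on $\T^d$ is a compact convex subset of $H$, on which $\|\cdot\|$ induces the weak topology. The Fr\'echet derivative in the measure variable is denoted by $D$.

The law of the $N$ continuous paths \eqref{model} on $[0,T]$ is $\P^\theta$, and the law of the sample \eqref{data} is $\P^\theta_n$. We write $\|P-Q\|_{\TV}=\sup_A|P(A)-Q(A)|$, and $\KL(P|Q)$ for the relative entropy.

\subsection{Model assumptions}

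\begin{assumption}\label{A1}
The map $(\theta,\mu)\mapsto b_\theta(\cdot,\mu)$ is of class $C^\infty$ from $\Theta\times H$ to $H^\nu(\T^d;\R^d)$. It is bounded on bounded sets, and so is each of its derivatives.
\end{assumption}

This covers $b_\theta(x,\mu)=\int\beta_\theta(x,y)\mu(dy)$ with $\beta$ smooth. We have $\mu^\theta_t=\Phi^t_\theta\mu_0$, where $\Phi_\theta$ is the semiflow of
\[
\partial_t\mu=F_\theta(\mu):=\tfrac12\Delta\mu-\operatorname{div}\big(b_\theta(\cdot,\mu)\mu\big).
\]
The field $F$ is continuous from $\Theta\times\cP$ to $H_0$, so all orbits in $\cP$ are Lipschitz in time with a common constant. The nonlinearity is smooth from $H^{-\nu}$ to $H^{-\nu-1}$. By \cite[Section 3.4]{Hen}, the map $(t,\theta,\mu)\mapsto\Phi^t_\theta\mu$ is therefore smooth near $(0,\infty)\times\Theta\times\cP$, and its derivatives in $(\theta,\mu)$ are bounded on $[0,t]\times\Theta\times\cP$ for every $t$. As $\cP$ is convex, Taylor's formula applies between any two of its points. We abbreviate $\Phi=\Phi_{\theta^0}$ and $F=F_{\theta^0}$.

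\begin{assumption}\label{A2}
There is a compact set $\cA\subset\cP$, mapped bijectively onto itself by each $\Phi^t$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For some neighbourhood $\mathcal V$ of $\cA$ in $\cP$, $\sup_{\mu\in\mathcal V}\dist(\Phi^t\mu,\cA)\to0$ as $t\to\infty$. Moreover, $\dist(\mu^{\theta^0}_t,\cA)\to0$.
\item The set $\cA$ is the $\omega$-limit set of one of its points. It contains no equilibrium, and it contains a periodic orbit as a proper subset.
\item There is a splitting $H_0=E^u_a\oplus E^c_a\oplus E^s_a$, $a\in\cA$, with $\dim E^u_a=1$ and $E^c_a=\R F(a)$. Its projections $\Pi^u_a,\Pi^c_a,\Pi^s_a$ are continuous in $a$ in operator norm, and each satisfies $\Pi_{\Phi^ta}D\Phi^t(a)=D\Phi^t(a)\Pi_a$. For $t\ge0$,
\[
\|D\Phi^t(a)v\|\ge C^{-1}e^{ct}\|v\|\quad(v\in E^u_a),\qquad
\|D\Phi^t(a)v\|\le Ce^{-ct}\|v\|\quad(v\in E^s_a).
\]
\end{enumerate}
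\end{assumption}

\begin{assumption}\label{A3}
$\limsup_{t\to\infty}t^{-1}\log\|\partial_\theta\mu^{\theta^0}_t\|>0$.
\end{assumption}

Assumption \ref{A2} is the usual notion of a hyperbolic attractor of a flow \cite{FH}, with one unstable direction. Assumption \ref{A3} says that a change of the parameter triggers the instability. Both concern only the point $\theta^0$. They can be realised with pair interactions.

\begin{proposition}\label{prop:example}
Let $d=3$, $J>1$ and $\theta^0=0$. There are a trigonometric polynomial $g:\T^3\to\R^3$, a vector $\mathbf e\in\R^3$ and a law $\mu_0$ such that Assumptions \ref{A1}--\ref{A3} hold for the drift with components
\[
b_{\theta,j}(x,\mu)=\int\big[-J\sin(x_j-y_j)+g_j(y+\theta\mathbf e)\big]\,\mu(dy),\qquad j=1,2,3.
\]
\end{proposition}

We will use standard estimates for linear diffusions on $\T^d$ with unit noise and a time-dependent drift bounded in $C^2$. Their transition densities over one unit of time are bounded above and below by positive constants. By Doeblin's argument and Bismut's formula, the transition operators satisfy
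\begin{equation}\label{mixing}
\|P_{r,t}(x,\cdot)-P_{r,t}(x',\cdot)\|_{\TV}\le Ce^{-c(t-r)},\qquad
\|\nabla P_{r,t}f\|_\infty\le Ce^{-c(t-r)}\|f\|_{C^1}.
\end{equation}

\subsection{Basic elements of hypothesis testing}

The Chernoff information between laws $P,Q$ with densities $p,q$ is
\[
\Ch(P,Q)=\sup_{0<\alpha<1}\Big(-\log\int p^\alpha q^{1-\alpha}\Big).
\]
It is infinite exactly when $P\perp Q$, and $\|P-Q\|_{\TV}^2\le2\Ch(P,Q)$. It decreases under restriction to a sub-$\sigma$-field, and it is the limit of its restrictions along an increasing generating sequence of $\sigma$-fields. On a finite set it is lower semicontinuous. Jensen's inequality gives, for every law $R$,
\begin{equation}\label{chernoffKL}
\Ch(P,Q)\le\max\{\KL(R|P),\KL(R|Q)\}.
\end{equation}
We also need the following three results.
\begin{itemize}
\item[(T1)] \emph{Chernoff's theorem} \cite{Che}. If $p_N$ is the least average error probability for testing $P^{\otimes N}$ against $Q^{\otimes N}$, then $N^{-1}\log p_N\to-\Ch(P,Q)$.
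\item[(T2)] \emph{The method of types} \cite[Theorem 11.2.1]{CT}. If $\widehat Q$ is the empirical law of $N$ independent draws from a law $Q$ on a set with $m$ elements, then $\KL(\widehat Q|Q)>\kappa$ has probability at most $(N+1)^me^{-\kappa N}$.
\item[(T3)] \emph{The Girsanov--Pinsker bound.} Suppose that two diffusions with unit noise have the same initial law and that their drift vectors differ by at most $\eta$ in Euclidean norm. Then their laws on $[0,T]$ are within $\eta\sqrt T/2$ in total variation.
\end{itemize}

\section{Main results}\label{sec3}

As in \cite{HP}, the information carried by one trajectory is
\[
I_T(\theta)=\int_0^T\big\langle\mu^\theta_t,|z^\theta_t|^2\big\rangle\,dt,\qquad
z^\theta_t(x)=\partial_\theta b_\theta(x,\mu^\theta_t)+Db_\theta(x,\mu^\theta_t)[\partial_\theta\mu^\theta_t].
\]

\begin{theorem}\label{thm:LAN}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. There are a neighbourhood $U_0$ of $\theta^0$ and $\lambda>0$ such that, for all large $T$,
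\begin{equation}\label{infogrowth}
C^{-1}e^{2\lambda T}\le I_T(\theta)\le Ce^{CT},\qquad\theta\in U_0 .
\end{equation}
Let $\theta_n\in U_0$, let $(u_n)$ be bounded, and put $\theta_n'=\theta_n+u_n/\sqrt{NI_T(\theta_n)}$. In the regime \eqref{regime}, under $\P^{\theta_n}_n$,
\[
\log\frac{d\P_n^{\theta_n'}}{d\P_n^{\theta_n}}=u_nZ_n-\frac{u_n^2}{2}+o_\P(1),
\]
where $Z_n$ does not depend on $u_n$ and converges in law to $\mathcal N(0,1)$.
\end{theorem}

Whether this bound can be attained depends on a global feature of the attractor. A \emph{complete orbit} is a path $\gamma:\R\to\cA$ with $\gamma_{r+t}=\Phi^t\gamma_r$ for $t\ge0$. It defines the law $P_\gamma$ on $C(\R,\T^d)$ of the diffusion with drift $b_{\theta^0}(\cdot,\gamma_t)$ and marginals $\gamma_t$. We set
\begin{equation}\label{kappa}
\kappa^*=\inf\big\{\Ch(P_\gamma,P_{\gamma'}):\ \gamma\ne\gamma'\text{ complete orbits}\big\}.
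\end{equation}
Orbits are compared as functions of time, so $\gamma'$ may be a time shift of $\gamma$. The constant $\kappa^*$ is an analogue of the free distance of a convolutional code.

\begin{proposition}\label{prop:kappa}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. Then $\Ch(P_\gamma,P_{\gamma'})<\infty$ if and only if $\|\gamma_t-\gamma'_t\|$ decays exponentially as $|t|\to\infty$. Moreover, $0<\kappa^*<\infty$.
\end{proposition}

The next theorem is our main result. In all lower bounds, the infimum runs over every estimator based on the continuous paths on $[0,T]$.

\begin{theorem}\label{thm:threshold}
Suppose that Assumptions \ref{A1}--\ref{A3} hold, and consider the regime \eqref{regime}.
\begin{enumerate}[label=(\roman*)]
\item Let $\kappa<\kappa^*$ and $\log T\le\kappa N$. There are a neighbourhood $U$ of $\theta^0$, depending on $\kappa$ but not on $n$, and estimators $\widehat\theta_n$ based on \eqref{data} such that, uniformly in $\theta\in U$,
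\[
\sqrt{NI_T(\theta)}\,\big(\widehat\theta_n-\theta\big)\longrightarrow\mathcal N(0,1)\quad\text{in law under }\P^\theta_n .
\]
\item Let $\kappa>\kappa^*$ and $\log T\ge\kappa N$. For every neighbourhood $U$ of $\theta^0$ and every $\alpha\in(\kappa^*/\kappa,1)$,
\[
\inf_{\widehat\theta}\sup_{\theta\in U}\P^\theta\big(|\widehat\theta-\theta|>e^{-T^\alpha}\big)\longrightarrow1 .
\]
\end{enumerate}
\end{theorem}

By \eqref{infogrowth}, the error in (ii) exceeds the LAN scale by a factor $e^{\lambda T-o(T)}$ or more. The mechanism is as follows. The unstable direction reveals new digits of $\theta$ at a steady pace. Reading them means deciding, again and again, between two orbits that separate and then merge. The hardest such decision is wrong with probability about $e^{-\kappa^*N}$, and later data do not correct it. So only about $e^{\kappa^*N}$ digits can be read reliably. The following theorem makes this precise.

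\begin{theorem}\label{thm:rates}
Suppose that Assumptions \ref{A1}--\ref{A3} hold.
\begin{enumerate}[label=(\roman*)]
\item In the regime \eqref{regime}, let $\log T\ge\kappa^*N$ and $0<\kappa<\kappa^*$. There are a neighbourhood $U$ of $\theta^0$ and estimators based on \eqref{data} with $\sup_{\theta\in U}\P^\theta_n\big(|\widehat\theta_n-\theta|>\exp(-e^{\kappa N})\big)\to0$.
\item In the regime \eqref{regime}, for every $\kappa>\kappa^*$ and every neighbourhood $U$ of $\theta^0$,
\[
\inf_{\widehat\theta}\sup_{\theta\in U}\P^\theta\big(|\widehat\theta-\theta|>\exp(-e^{\kappa N}\log T)\big)\longrightarrow1 .
\]
\item For every $N$, every $\eps>0$ and every neighbourhood $U$ of $\theta^0$ there is $A$ such that, for all $T\ge2$,
\[
\inf_{\widehat\theta}\sup_{\theta\in U}\P^\theta\big(|\widehat\theta-\theta|>T^{-A}\big)\ge1-\eps .
\]
\item For every neighbourhood $U$ of $\theta^0$ there is $A$ such that, for all $N\ge1$ and $T\ge2$,
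\[
\inf_{\widehat\theta}\sup_{\theta\in U}\E^\theta|\widehat\theta-\theta|^2\ge e^{-AN}T^{-A}.
\]
\end{enumerate}
\end{theorem}

Part (iv) shows that the quadratic risk misses the Cram\'er--Rao bound much earlier, as soon as $T/N$ is large. The efficiency in Theorem \ref{thm:threshold}(i) concerns convergence in law, and hence bounded losses.

We turn to the interacting particle system
\begin{equation}\label{IPS}
dX^{i}_t=b_\theta\Big(X^i_t,\frac1M\sum_{j=1}^M\delta_{X^j_t}\Big)dt+dW^i_t,\qquad i=1,\dots,M,
\end{equation}
with initial law $\mu_0^{\otimes M}$. Let $\Q^\theta_M$ be the law of its first $N$ paths on $[0,T]$. The instability amplifies the fluctuations of the empirical measure, so the usual comparison of $\Q^\theta_M$ with $\P^\theta$ is limited to times of order $\log M$. The family $(\P^\theta)$ nevertheless describes the data for polynomially long times.

\begin{theorem}\label{thm:IPS}
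Suppose that Assumptions \ref{A1}--\ref{A3} hold. For all $\theta\in U_0$, $T\ge1$ and $N\le M/2$ there is a probability measure $\pi$ on $\Theta$ such that
\[
\int|\theta'-\theta|^2\pi(d\theta')\le\frac CM,\qquad
\Big\|\Q^\theta_M-\int\P^{\theta'}\pi(d\theta')\Big\|_{\TV}\le CN\sqrt{\frac{T^3}{M}} .
\]
\end{theorem}

\begin{corollary}\label{cor:IPS}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. Let the sample \eqref{data} be taken from \eqref{IPS}, in the regime \eqref{regime} with $N\le\log M$.
\begin{enumerate}[label=(\roman*)]
\item Let $T\sim A\log M$ with $A>1/(2\lambda)$, and let $N\ge\kappa^{-1}\log\log M$ with $0<\kappa<\kappa^*$. There are estimators with $\widehat\theta_n-\theta=O_\P(M^{-1/2})$, uniformly on a neighbourhood of $\theta^0$. No estimator based on all $M$ paths on $[0,T]$ has an error $o_\P((M\log M)^{-1/2})$ uniformly on a neighbourhood of $\theta^0$.
\item If $T\sim a\log M$ with $a>0$ small enough, then both parts of Theorem \ref{thm:threshold} hold with $\Q^\theta_M$ in place of $\P^\theta$.
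\end{enumerate}
\end{corollary}

On the horizon of part (ii), the threshold for an error polynomially small in $M$ is thus $N=(\log\log M)/\kappa^*$. We do not prove that this many particles are necessary on the longer horizon of part (i).

\begin{remark}
The lower bounds are minimax statements on an arbitrarily small neighbourhood of $\theta^0$. They do not assert failure at Lebesgue-almost every parameter. Theorem \ref{thm:threshold} does not cover the critical case $\log T\sim\kappa^*N$, and we make no claim about the cost of computing $\widehat\theta_n$.
\end{remark}

\section{Proofs}\label{sec4}

Assumptions \ref{A1}--\ref{A3} are in force, except in Section \ref{sec:example}, where they are verified.

\subsection{Preliminary results}

We first note that
\begin{equation}\label{trap}
\dist(\mu^\theta_t,\cA)\to0\quad\text{as $t\to\infty$ and $\theta\to\theta^0$ jointly.}
\end{equation}
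Indeed, let $B\subset\mathcal V$ be the open $\eps$-neighbourhood of $\cA$ in $\cP$. Choose $S$ such that $\mu^{\theta^0}_S\in B$ and $\Phi^tB$ is within $\eps/2$ of $\cA$ for $t\ge S$. For $\theta$ near $\theta^0$ we have $\mu^\theta_S\in B$, and $\Phi^t_\theta B\subset B$ for $t\in[S,2S]$, hence for all $t\ge S$. This proves \eqref{trap}.

By \eqref{trap} and the Arzel\`a--Ascoli theorem, if $\theta_k\to\theta^0$ and $r_k\to\infty$, then a subsequence of the paths $t\mapsto\mu^{\theta_k}_{r_k+t}$ converges locally uniformly to a complete orbit $\gamma$. The laws of the corresponding shifted diffusions converge weakly to $P_\gamma$ on bounded intervals.

Put $\Lambda_t=\Lambda_t(\theta)=1+\|\partial_\theta\mu^\theta_t\|$ and $\Pi^{cs}=\Pi^c+\Pi^s$. Since $D\Phi^t(a)F(a)=F(\Phi^ta)$ and $F$ does not vanish on $\cA$, there is $C_0\ge1$ which bounds $\|\Pi^u_a\|$, $\|\Pi_a^{cs}\|$ and the norm of $D\Phi^t(a)$ on $E^c_a\oplus E^s_a$, for all $a\in\cA$ and $t\ge0$.

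\begin{lemma}\label{lem:sens}
There are a closed interval $U_1\subset\operatorname{int}\Theta$ centred at $\theta^0$ and $\lambda,\eps_0>0$ such that the following hold for $\theta\in U_1$.
\begin{enumerate}[label=(\roman*)]
\item $C^{-1}e^{\lambda(t-r)}\le\Lambda_t/\Lambda_r\le Ce^{C(t-r)}$ for $0\le r\le t$.
\item If $|\delta|\Lambda_t\le\eps_0$, then $\|\mu^{\theta+\delta}_t-\mu^\theta_t-\delta\,\partial_\theta\mu^\theta_t\|\le C\delta^2\Lambda_t^2$.
\item If $\theta'\in U_1$, $\Lambda_t\ge4$ and $\sup_{r\le t}\|\mu^{\theta'}_r-\mu^\theta_r\|<\eps_0/2$, then $|\theta'-\theta|\Lambda_t\le2\|\mu^{\theta'}_t-\mu^\theta_t\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The upper bound in (i) follows by iterating
\begin{equation}\label{chain}
\partial_\theta\mu^\theta_{r+t}=D\Phi^t_\theta(\mu^\theta_r)\,\partial_\theta\mu^\theta_r+(\partial_\theta\Phi^t_\theta)(\mu^\theta_r).
\end{equation}
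Fix $\tau$ so large that $D\Phi^\tau$ expands $E^u$ by at least $6C_0+2$, and that $\tau^{-1}\log(3C_0)$ is smaller than the upper limit in Assumption \ref{A3}. Equip $\R\times H_0$ with the norm $|(\delta,v)|=|\delta|+\|v\|$ and put
\[
A_j(\delta,v)=\big(\delta,\ D\Phi^\tau_\theta(\mu^\theta_{j\tau})v+\delta\,(\partial_\theta\Phi^\tau_\theta)(\mu^\theta_{j\tau})\big),\qquad
\xi_j=(1,\partial_\theta\mu^\theta_{j\tau}).
\]
Then $\xi_{j+1}=A_j\xi_j$ and $|\xi_j|=\Lambda_{j\tau}$.

By \eqref{trap}, for $j$ large and $\theta$ near $\theta^0$ we can choose $a_j\in\cA$ at distance less than a prescribed $\eps$ from $\mu^\theta_{j\tau}$. Let $G\ge1$ be a bound for $C_0\|\partial_\theta\Phi^\tau_\theta\|$ on $\Theta\times\cP$. For $w=(\delta,v)$ define
\[
|w|^u_j=\|\Pi^u_{a_j}v\|,\qquad |w|^{cs}_j=\|\Pi^{cs}_{a_j}v\|+G|\delta|,\qquad
\mathcal C_j=\{w:|w|^{cs}_j\le|w|^u_j\}.
\]
If $\eps$ and $|\theta-\theta^0|$ are small, then $\Pi_{a_{j+1}}D\Phi^\tau_\theta(\mu^\theta_{j\tau})$ and $D\Phi^\tau(a_j)\Pi_{a_j}$ differ by at most $1$ in norm, for $\Pi=\Pi^u$ and $\Pi=\Pi^{cs}$. Hence
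\begin{equation}\label{cone}
|A_jw|^u_{j+1}\ge(6C_0+1)|w|^u_j-|w|^{cs}_j,\qquad
|A_jw|^{cs}_{j+1}\le|w|^u_j+2C_0|w|^{cs}_j .
\end{equation}
For $w\in\mathcal C_j$ this gives $|A_jw|^u_{j+1}\ge6|w|^u_j$ and $|A_jw|^{cs}_{j+1}\le\frac12|A_jw|^u_{j+1}$.

Take $\theta=\theta^0$. If $\xi_j\notin\mathcal C_j$ for all large $j$, then \eqref{cone} gives $\Lambda_{j\tau}\le C(3C_0)^j$, which contradicts the choice of $\tau$. So $\xi_{j_0}$ lies in the interior of $\mathcal C_{j_0}$ for some large $j_0$. Keeping the same point $a_{j_0}$, this remains true for $\theta$ in a small interval $U_1$. For these $\theta$ and all $j\ge j_0$, the vector $\xi_j$ stays in the cones and $|\xi_j|^u_j$ grows by a factor at least $6$ per step. This proves (i), with $\lambda=\tau^{-1}\log6$.

Next we show that
\begin{equation}\label{propagator}
\|A_{k-1}\cdots A_j\|\le C\Lambda_{k\tau}/\Lambda_{j\tau},\qquad j\le k.
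\end{equation}
It suffices to treat $j>j_0$. Write $B=A_{k-1}\cdots A_j$. For a small $c$ and all $|w|\le c\Lambda_{j\tau}$, the vector $\xi_j+w$ is a nonzero element of $\mathcal C_j$. Thus $\xi_k+Bw$ lies in $\mathcal C_k$ and has a nonzero unstable component. The same holds for $tw$ with $|t|\le1$. As $E^u$ is a line, it follows that $|Bw|^u_k\le|\xi_k|^u_k$. Hence $|\xi_k+Bw|\le C\Lambda_{k\tau}$, which gives \eqref{propagator}.

Let $w_j=(\delta,\mu^{\theta+\delta}_{j\tau}-\mu^\theta_{j\tau})$. Then $w_0=\delta\xi_0$ and $w_{j+1}=A_jw_j+O(|w_j|^2)$, so
\[
|w_k-\delta\xi_k|\le C\Lambda_{k\tau}\sum_{j<k}|w_j|^2/\Lambda_{j\tau}.
\]
If $|w_j|\le2|\delta|\Lambda_{j\tau}$ for $j<k$, then by (i) the right-hand side is at most $C\delta^2\Lambda_{k\tau}^2$. For $k\tau\le t$ and $\eps_0$ small this is at most $|\delta|\Lambda_{k\tau}$, so the induction continues. One more Taylor expansion, from the last multiple of $\tau$ to $t$, proves (ii).

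Finally, decrease $\eps_0$ so that $C\eps_0\le1/4$ in (ii), and shrink $U_1$ to a length at most $\eps_0/4$. With $\delta=\theta'-\theta$, part (ii) gives
\[
\|\mu^{\theta'}_r-\mu^\theta_r\|\ge|\delta|\big(\tfrac34\Lambda_r-1\big)\qquad\text{whenever }|\delta|\Lambda_r\le\eps_0 .
\]
If $|\delta|\Lambda_t>\eps_0$, then $|\delta|\Lambda_r=\eps_0$ for some $r\le t$, and the right-hand side is at least $\eps_0/2$. This is excluded by hypothesis. So the inequality applies with $r=t$, which gives (iii).
\end{proof}

The next lemma is the main tool of the paper.

\begin{lemma}[Shadowing by the parameter]\label{lem:shadow}
There are a closed interval $U_0\subset\operatorname{int}U_1$ centred at $\theta^0$ and constants $h,S_0\ge2$ and $\eta_*>0$ with the following property. Let $\vartheta\in U_0$, $S\ge S_0$, $y_0,\dots,y_m\in\cP$ and $\tau_0,\dots,\tau_{m-1}\in[h,2h]$. Suppose that
\[
\|y_0-\mu^\vartheta_S\|\le\eta_0,\qquad\|y_{k+1}-\Phi^{\tau_k}_\vartheta y_k\|\le\eta_{k+1},\qquad\max_k\eta_k\le\eta_* .
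\]
Put $\varrho=e^{-\lambda S}\sum_j2^{-j}\eta_j$ and $e_k=\varrho+\sum_j2^{-|k-j|}\eta_j$. Then there are $\theta\in U_1$ and times $r_0,\dots,r_m$ such that $|\theta-\vartheta|\le C\varrho$ and
\[
|r_0-S|+\sup_{t\le S}\|\mu^\theta_t-\mu^\vartheta_t\|\le Ce_0,\qquad
|r_{k+1}-r_k-\tau_k|\le Ce_k,\qquad\|\mu^\theta_{r_k}-y_k\|\le Ce_k .
\]
The constant $C$ does not depend on $m$ or $S$.
\end{lemma}

\begin{proof}
\emph{Step 1: a decomposition.} Let $r$ be large, let $\theta$ be near $\theta^0$, and let $a\in\cA$ be nearest to $\mu^\theta_r$. By Lemma \ref{lem:sens}(i) we can fix $t$ with $\Lambda_{r+t}\ge(C_0^2+3)\Lambda_r$. By \eqref{trap} and \eqref{chain},
\[
\Lambda_{r+t}\le C\|\Pi^u_a\partial_\theta\mu^\theta_r\|+(C_0^2+1)\Lambda_r+C .
\]
Hence $\|\Pi^u_a\partial_\theta\mu^\theta_r\|\ge c\Lambda_r$. Also, $F_\theta(\mu^\theta_r)$ is close to $F(a)$, which spans $E^c_a$. So every $v\in H_0$ can be written as
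\begin{equation}\label{decomp}
v=\zeta\,\frac{\partial_\theta\mu^\theta_r}{\Lambda_r}+\sigma F_\theta(\mu^\theta_r)+v',\qquad
v'\in E^s_a,\qquad|\zeta|+|\sigma|+\|v'\|\le C_1\|v\|.
\end{equation}
Choose $h\ge2$ such that $e^{-\lambda(h-1)}\le1/4$ and $D\Phi^t$ has norm at most $1/(8C_1)$ on $E^s$ for $t\ge h$. By \eqref{trap}, there are $S_0$ and an interval $U'\subset U_1$ centred at $\theta^0$ such that, for $r\ge S_0$ and $\theta\in U'$, we have \eqref{decomp} and
\begin{equation}\label{contract}
\|D\Phi^t_\theta(\mu^\theta_r)v'\|\le\|v\|/4,\qquad t\in[h,2h].
\end{equation}
Let $U_0$ be the middle half of $U'$.

\emph{Step 2: successive corrections.} Start with $\theta_0=\vartheta$ and $p_0=S$. Given $(\theta_k,p_k)$, apply \eqref{decomp} at parameter $\theta_k$ and time $p_k$ to $v=y_k-\mu^{\theta_k}_{p_k}$. Set
\[
d_k=\|v\|,\qquad\theta_{k+1}=\theta_k+\zeta/\Lambda_{p_k}(\theta_k),\qquad r_k=p_k+\sigma,\qquad p_{k+1}=r_k+\tau_k .
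\]
We argue as long as the $d_k$ are small and $\theta_k\in U'$, and check below that this persists. Write $\mu^{\theta_{k+1}}_{r_k}=\Phi^{2+\sigma}_{\theta_{k+1}}\mu^{\theta_{k+1}}_{p_k-2}$. Lemma \ref{lem:sens}(ii) at time $p_k-2$, Taylor's formula and \eqref{chain} give
\begin{equation}\label{aftercorr}
y_k-\mu^{\theta_{k+1}}_{r_k}=v'+O(d_k^2).
\end{equation}
Flowing for a time $\tau_k$ and using \eqref{contract}, we obtain
\[
d_{k+1}\le\eta_{k+1}+\tfrac12d_k+C|\theta_{k+1}-\vartheta|.
\]
Since $p_{k+1}-p_k\ge h-1$, Lemma \ref{lem:sens}(i) gives $|\theta_{k+1}-\theta_k|\le Ce^{-\lambda S}4^{-k}d_k$. The sums $\Sigma_k=\sum_{j\le k}2^{-j}d_j$ therefore satisfy
\[
\Sigma_{k+1}\le\sum_j2^{-j}\eta_j+\big(\tfrac14+Ce^{-\lambda S}\big)\Sigma_k .
\]
After increasing $S_0$, we get $\Sigma_k\le2\sum_j2^{-j}\eta_j$. Hence $|\theta_{k+1}-\vartheta|\le C\varrho$ and $d_k\le Ce_k\le C\eta_*$. For $\eta_*$ small, the construction thus continues up to $k=m$. Put $\theta=\theta_{m+1}$. The bounds on the times follow from $|\sigma|\le C_1d_k$ and $e_{k+1}\le2e_k$.

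\emph{Step 3: the effect of later corrections.} By Lemma \ref{lem:sens}(i) and (ii),
\[
\|\mu^{\theta_{j+1}}_t-\mu^{\theta_j}_t\|\le Cd_je^{-\lambda(p_j-t)},\qquad t\le p_j .
\]
At $t=r_k$ the sum over $j>k$ is at most $C\sum_{j>k}4^{k-j}e_j\le Ce_k$. With \eqref{aftercorr} this bounds $\|\mu^\theta_{r_k}-y_k\|$. For $t\le S$ the sum over $j\ge0$ is at most $Ce_0$.
\end{proof}

We use the lemma in two forms. The first involves no change of time, and the second is a specification property.

\begin{lemma}\label{lem:path}
Let $\vartheta\in U_0$, $T\ge1$, $m=\lceil T\rceil$ and $y:[0,\infty)\to\cP$. Put
\[
\eta_0=\sup_{t\le S_0}\|y(t)-\mu^\vartheta_t\|,\qquad
\eta_{k+1}=\sup_{0\le t\le h}\|y(S_0+kh+t)-\Phi^t_\vartheta y(S_0+kh)\|.
\]
If $\max_{k\le m}\eta_k\le\eta_*$, there is $\theta\in U_1$ with
\[
|\theta-\vartheta|\le C\sum_{k\le m}2^{-k}\eta_k,\qquad
\sup_{t\le T}\|\mu^\theta_t-y(t)\|\le C\sum_{k\le m}(1+T2^{-k})\eta_k .
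\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:shadow} with $S=S_0$, $\tau_k=h$ and $y_k=y(S_0+kh)$. Then $|r_k-S_0-kh|\le C\sum_je_j$. Since orbits are Lipschitz in time, $\|\mu^\theta_{S_0+kh}-y_k\|\le C\sum_je_j$. The same bound holds at intermediate times by the definition of $\eta_k$. Finally, $\sum_je_j\le(m+1)\varrho+3\sum_j\eta_j$.
\end{proof}

\begin{lemma}\label{lem:spec}
Let $\gamma^1,\dots,\gamma^K$ be complete orbits and $L_1,\dots,L_K\ge h$, with $\bar L=\max_jL_j$ larger than a fixed constant. There are $\theta$ with $|\theta-\theta^0|\le Ce^{-\lambda\bar L}$ and times $s_1,\dots,s_K$ such that
\[
\|\mu^\theta_{s_j+t}-\gamma^j_t\|\le Ce^{-c(L_j-|t|)},\qquad|t|\le L_j,
\]
and $|s_1-\bar L-L_1|\le C$, $|s_{j+1}-s_j-L_j-L_{j+1}|\le C$. The constants do not depend on $K$, the orbits or the lengths.
\end{lemma}

\begin{proof}
By Assumption \ref{A2}(b) and compactness, for any $a,a'\in\cA$ there is an orbit segment in $\cA$, of duration in $[h,C]$, which starts within $\eta_*/2$ of $a$ and ends within $\eta_*/2$ of $a'$. Use such segments to join $\mu^{\theta^0}_{\bar L}$ to the piece $\gamma^1[-L_1,L_1]$, this piece to $\gamma^2[-L_2,L_2]$, and so on. Cut everything into steps of duration in $[h,2h]$, so that each $\gamma^j_0$ is a division point. Apply Lemma \ref{lem:shadow} with $\vartheta=\theta^0$ and $S=\bar L$, taking $\eta_k=\eta_*$ at the junctions and $\eta_k=0$ elsewhere. Let $s_j$ be the time assigned to $\gamma^j_0$.

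At a division point $\gamma^j_t$ we have $e_k\le Ce^{-c(L_j-|t|)}+Ce^{-\lambda\bar L}$. The time errors accumulated between $\gamma^j_0$ and $\gamma^j_t$ are at most $Ce^{-c(L_j-|t|)}+C\bar Le^{-\lambda\bar L}$. The second term is absorbed by the first if $c<\lambda$. The claims follow because orbits are Lipschitz in time.
\end{proof}

\subsection{Proof of Theorem \ref{thm:LAN}}

Let $\theta\in U_1$. We have $\|z^\theta_t\|_{H^\nu}\le C\Lambda_t$, and $\int_0^T\Lambda_t^p\,dt\le C\Lambda_T^p$ for $p\in\{2,3,4\}$ by Lemma \ref{lem:sens}(i). Thus $I_T\le C\Lambda_T^2$. Conversely, Duhamel's formula and \eqref{mixing} give, for smooth $f$,
\[
\langle\partial_\theta\mu^\theta_T,f\rangle=\int_0^T\langle\mu^\theta_t,z^\theta_t\cdot\nabla P_{t,T}f\rangle\,dt\le C\|f\|_{C^1}\sqrt{I_T}.
\]
Therefore, for large $T$,
\begin{equation}\label{ILambda}
c\Lambda_T^2\le I_T\le C\Lambda_T^2 ,
\end{equation}
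which proves \eqref{infogrowth}.

Now write $\theta=\theta_n$ and $\delta=u_n/\sqrt{NI_T}$, so that $|\delta|\Lambda_t\le C/\sqrt N$ for $t\le T$. By Lemma \ref{lem:sens}(ii),
\[
\big\|b_{\theta+\delta}(\cdot,\mu^{\theta+\delta}_t)-b_\theta(\cdot,\mu^\theta_t)-\delta z^\theta_t\big\|_\infty\le C\delta^2\Lambda_t^2,
\qquad N\int_0^T\delta^4\Lambda_t^4\,dt\le\frac CN .
\]
The variables $I_T^{-1}\int_0^T|z^\theta_t(X^i_t)|^2dt$ are i.i.d., uniformly bounded and have mean one. By Girsanov's theorem, $\mathcal L=d\P^{\theta+\delta}/d\P^\theta$ is bounded in $L^2$ and
\[
\log\mathcal L=u_n\bar Z_n-\frac{u_n^2}2+o_\P(1),\qquad
\bar Z_n=\frac1{\sqrt{NI_T}}\sum_{i=1}^N\int_0^Tz^\theta_t(X^i_t)\cdot dW^i_t .
\]
Lyapunov's theorem, with fourth moments, shows that $\bar Z_n\to\mathcal N(0,1)$ in law.

It remains to pass to the discrete sample. Let $Y^i_k\in(-\pi,\pi]^d$ represent the increment $X^i_{t_{k+1}}-X^i_{t_k}$, and define
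\[
Z_n=\frac1{\sqrt{NI_T}}\sum_{i=1}^N\sum_{k=0}^{n-1}z^\theta_{t_k}(X^i_{t_k})\cdot\big(Y^i_k-\E^\theta[Y^i_k\mid X^i_{t_k}]\big).
\]
We have $\E^\theta|Y^i_k-(W^i_{t_{k+1}}-W^i_{t_k})|^2\le C\Delta_n^2$. By \eqref{chain} with $r=t_k-1$, the map $(t,x)\mapsto z^\theta_t(x)$ is Lipschitz on $[t_k,t_{k+1}]\times\T^d$ with constant $C\Lambda_{t_k}$ when $t_k\ge1$. So $\sqrt{NI_T}(\bar Z_n-Z_n)$ is a sum of orthogonal terms indexed by $(i,k)$. Their second moments are at most $C\Lambda_{t_k}^2\Delta_n^2$ if $t_k\ge1$, and at most $C\Delta_n$ otherwise. Hence $\E^\theta|\bar Z_n-Z_n|^2\le C\Delta_n+C/I_T\to0$.

Thus $\mathcal L-\mathcal L'\to0$ in probability, where $\mathcal L'=\exp(u_nZ_n-u_n^2/2)$ is a function of the sample. For each $A$ we have $\E^\theta|\mathcal L\wedge A-\mathcal L'\wedge A|\to0$ and $\E^\theta|\mathcal L-\mathcal L\wedge A|\le C/A$. The likelihood ratio of the sample is the conditional expectation of $\mathcal L$, so it equals $\mathcal L'+o_\P(1)$. As $\log\mathcal L'$ is tight, the theorem follows. \qed

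\subsection{Proof of Proposition \ref{prop:kappa}}

\emph{Step 1: orbits that stay close.} Fix $\tau$ such that $D\Phi^\tau$ expands $E^u$ and contracts $E^s$ by a factor at least $4$. Suppose that $\|\gamma_t-\gamma'_t\|\le\eps$ on an interval $\mathcal I$, where $\eps$ is a small constant. Let $k\tau\in\mathcal I$, and use the splitting at $\gamma_{k\tau}$. For small $\sigma$, the coordinate of $\gamma'_{k\tau+\sigma}-\gamma_{k\tau}$ along $F(\gamma_{k\tau})$ has a derivative in $\sigma$ between $1/2$ and $2$. So there is $\sigma_k$, with $|\sigma_k|\le C\|\gamma_{k\tau}-\gamma'_{k\tau}\|$, such that $v_k=\gamma'_{k\tau+\sigma_k}-\gamma_{k\tau}$ lies in $E^u\oplus E^s$. Since
\[
\gamma'_{(k+1)\tau+\sigma_k}-\gamma_{(k+1)\tau}=D\Phi^\tau(\gamma_{k\tau})v_k+O(\|v_k\|^2),
\]
we get $|\sigma_{k+1}-\sigma_k|\le C\|v_k\|^2$ and $v_{k+1}=D\Phi^\tau(\gamma_{k\tau})v_k+O(\|v_k\|^2)$.

Put $m_k=\max(\|\Pi^uv_k\|,\|\Pi^sv_k\|)$. If the first entry is the larger one, then $m_{k+1}\ge3m_k$. Otherwise $m_{k-1}\ge3m_k$. Hence $m_k\le\frac13\max(m_{k-1},m_{k+1})$, and iteration gives
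\begin{equation}\label{expansive}
\|v_k\|\le C\,3^{-\dist(k\tau,\,\R\setminus\mathcal I)/\tau}.
\end{equation}

\emph{Step 2: the equivalence.} Suppose that $\|\gamma_t-\gamma'_t\|$ decays exponentially. The densities of the measures in $\cA$ are uniformly bounded above and below. By Girsanov's theorem, the relative entropy of $P_\gamma$ with respect to $P_{\gamma'}$ on $[-L,L]$ is bounded in $L$. So $\Ch(P_\gamma,P_{\gamma'})<\infty$, by \eqref{chernoffKL} with $R=P$.

Conversely, let $\Ch(P_\gamma,P_{\gamma'})<\infty$. We claim that $\|\gamma_t-\gamma'_t\|\to0$ as $|t|\to\infty$. Otherwise there are times $r_k$, at mutual distance at least one, and unit vectors $f_k\in H^\nu$ with $\langle\gamma_{r_k}-\gamma'_{r_k},f_k\rangle\ge c$. By \eqref{mixing}, the average $m^{-1}\sum_{k\le m}f_k(X_{r_k})$ has variance $O(1/m)$ under both laws, while its two means differ by at least $c$. This would make the laws singular, and the claim follows.

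Step 1 now applies on two half-lines, and $\sigma_k\to0$ as $|k|\to\infty$. By \eqref{expansive}, both $v_k$ and $\sigma_k$ decay exponentially. So does $\|\gamma_t-\gamma'_t\|$.

\emph{Step 3: $\kappa^*>0$.} We have $\|\gamma_t-\gamma'_t\|\le C\|P_\gamma-P_{\gamma'}\|_{\TV}$. So if $\Ch(P_\gamma,P_{\gamma'})$ is below a fixed positive constant, Step 1 applies with $\mathcal I=\R$. Then $v_k=0$ for all $k$, and $\sigma_k$ is constant. By Step 2 this constant is zero, so $\gamma=\gamma'$.

\emph{Step 4: $\kappa^*<\infty$.} Let $p$ be a periodic complete orbit, with period $\tau_p$, and let $\chi$ be a complete orbit with $\chi_0\notin p(\R)$. Apply Lemma \ref{lem:spec} to the orbits $(p,\chi,p)$ with lengths $(L,L_2,L)$. Here $L_2$ is fixed so large that $\|\mu^\theta_{s_2}-\chi_0\|\le\frac12\dist(\chi_0,p(\R))$. Let $L\to\infty$. Along a subsequence, the paths $t\mapsto\mu^\theta_{s_2+t}$ converge to a complete orbit $\gamma$, and $s_2-s_1$ and $s_3-s_2$ converge modulo $\tau_p$. Then $\gamma_0\notin p(\R)$, and for some $\sigma_\pm$,
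\[
\|\gamma_t-p_{t+\sigma_\pm}\|\le Ce^{-c|t|}\qquad\text{as }t\to\pm\infty .
\]
In particular $\gamma$ is not periodic. The orbit $\gamma'_t=\gamma_{t+\tau_p}$ thus differs from $\gamma$, and $\|\gamma_t-\gamma'_t\|$ decays exponentially. Step 2 completes the proof. \qed

\subsection{Proof of Theorems \ref{thm:threshold} and \ref{thm:rates}}

\subsubsection{The upper bounds}

We prove Theorem \ref{thm:threshold}(i). Fix $\kappa_1\in(\kappa,\kappa^*)$. Choose $\eps>0$ so small that $\|\Phi^t_{\theta'}\mu'-\Phi^t_\theta\mu\|\le\eps_0/4$ whenever $t\le1$, $\|\mu'-\mu\|\le\eps$ and $|\theta'-\theta|\le\eps$.

\emph{Step 1: finite windows suffice.} Let $\ell\ge1$ and $j\ge2\ell$ be integers. For each $t\in2^{-\ell}\mathbb Z\cap[-\ell,\ell]$, record the dyadic cube of side $2\pi2^{-\ell}$ that contains a given particle at the last sampling time not exceeding $j+t$. We call this finite list the particle's word of level $\ell$ at $j$, and denote its law by $Q^\theta_{j,\ell}$. We claim that there is $\ell$ such that
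\begin{equation}\label{window}
\Ch\big(Q^\theta_{j,\ell},Q^{\theta'}_{j,\ell}\big)\le\kappa_1\quad\Longrightarrow\quad\|\mu^\theta_j-\mu^{\theta'}_j\|\le\eps
\end{equation}
whenever $j\ge2\ell$ and $|\theta-\theta^0|,\,|\theta'-\theta^0|,\,\Delta_n\le1/\ell$.

Otherwise, take a counterexample for each $\ell$. Along a subsequence, the paths $\mu^\theta_{j+\cdot}$ and $\mu^{\theta'}_{j+\cdot}$ converge to complete orbits $\gamma,\gamma'$ with $\|\gamma_0-\gamma'_0\|\ge\eps$. For fixed $\ell'\le\ell$, the word of level $\ell'$ is a function of the word of level $\ell$, so its two laws have Chernoff information at most $\kappa_1$. These laws converge to the laws of the word of level $\ell'$ at $0$, read at the exact dyadic times, under $P_\gamma$ and $P_{\gamma'}$. Lower semicontinuity and the limit $\ell'\to\infty$ give $\Ch(P_\gamma,P_{\gamma'})\le\kappa_1$. This contradicts \eqref{kappa}.

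Fix this $\ell$. Let $U\subset U_0$ be a closed interval centred at $\theta^0$, of length at most $\min(\eps,1/\ell)$, such that $\|\mu^\theta_t-\mu^{\theta'}_t\|\le\eps_0/4$ for $\theta,\theta'\in U$ and $t\le2\ell$. Let the true value be $\theta=\theta_n\in U$, an arbitrary sequence.

\emph{Step 2: a rate-optimal estimator.} Let $\widehat Q_j$ be the empirical law of the $N$ observed words at $j$, and put
\[
\widehat U=\big\{\theta'\in U:\ \KL(\widehat Q_j|Q^{\theta'}_{j,\ell})\le\kappa_1\text{ for all integers }j\in[2\ell,T-\ell]\big\}.
\]
This set is compact. By (T2), $\theta\notin\widehat U$ has probability at most $T(N+1)^Ce^{-\kappa_1N}$, which tends to zero because $T\le e^{\kappa N}$.

Let $t^*$ be the last sampling time not exceeding $T-\ell-1$. If $\theta,\theta'\in\widehat U$, then \eqref{chernoffKL} and \eqref{window} give $\sup_{t\le t^*}\|\mu^{\theta'}_t-\mu^\theta_t\|\le\eps_0/4$. Let $\widehat\mu=N^{-1}\sum_i\delta_{X^i_{t^*}}$, and let $\widetilde\theta$ be the smallest minimiser of $\|\widehat\mu-\mu^{\theta'}_{t^*}\|$ over $\theta'\in\widehat U$. If $\widehat U$ is empty, let $\widetilde\theta$ be any fixed point of $U$. On the event $\theta\in\widehat U$, Lemma \ref{lem:sens}(iii) yields
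\[
|\widetilde\theta-\theta|\,\Lambda_{t^*}(\theta)\le4\|\widehat\mu-\mu^\theta_{t^*}\|.
\]
Now $\E^\theta\|\widehat\mu-\mu^\theta_{t^*}\|^2\le C/N$ and $\Lambda_T\le C\Lambda_{t^*}$. By \eqref{ILambda}, $\sqrt{NI_T(\theta)}(\widetilde\theta-\theta)=O_\P(1)$.

\emph{Step 3: the one-step correction.} Letting $\delta\to0$ in Lemma \ref{lem:sens}(ii) gives $\|\partial^2_\theta\mu^\theta_t\|\le C\Lambda_t^2$ on $U_1$. Hence $|\partial_\theta I_T|\le C\int_0^T\Lambda_t^3dt\le CI_T^{3/2}$. So $I_T^{-1/2}$ is Lipschitz on $U_1$, uniformly in large $T$. In particular, for every fixed $A$, $I_T(\theta')/I_T(\theta)\to1$ uniformly over $|\theta'-\theta|\le A/\sqrt{NI_T(\theta)}$.

Consider the grid on which a fixed primitive of $\sqrt{NI_T(\cdot)}$ takes integer values. Let $\theta^-\le\widetilde\theta<\theta^+$ be consecutive grid points, and define
\[
\widehat\theta_n=\frac{\theta^-+\theta^+}2+(\theta^+-\theta^-)\log\frac{d\P_n^{\theta^+}}{d\P_n^{\theta^-}} .
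\]
Put $u^\pm=\sqrt{NI_T(\theta)}(\theta^\pm-\theta)$. These variables are tight and $u^+-u^-\to1$ in probability. On $\{|u^-|\le A\}$ the pair takes a bounded number of deterministic values. Theorem \ref{thm:LAN} applies to each of them, so
\[
\log\frac{d\P_n^{\theta^+}}{d\P_n^{\theta^-}}=Z_n-\frac{u^-+u^+}2+o_\P(1).
\]
Therefore $\sqrt{NI_T(\theta)}(\widehat\theta_n-\theta)=Z_n+o_\P(1)$. As the sequence $\theta_n\in U$ was arbitrary, Theorem \ref{thm:threshold}(i) follows.

For Theorem \ref{thm:rates}(i), choose $\kappa'\in(\kappa,\kappa^*)$, apply this estimator to the observations up to time $e^{\kappa'N}$, and use \eqref{infogrowth}. \qed

\subsubsection{The lower bounds}

All the lower bounds follow from one non-asymptotic estimate.

\begin{proposition}\label{prop:lower}
Let $\kappa_1>\kappa^*$. There are $c,C$ such that, for all integers $N,K\ge1$, all $T\ge1$, all $L\ge C$ and every estimator $\widehat\theta$,
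\[
\sup_{|\theta-\theta^0|\le Ce^{-cL}}\P^\theta\big(|\widehat\theta-\theta|>e^{-CKL}\big)
\ge1-\big(1-C^{-1}e^{-\kappa_1N}\big)^K-CN(T+KL)^2e^{-cL}.
\]
\end{proposition}

\begin{proof}
Choose complete orbits $\gamma^0\ne\gamma^1$ with $\Ch(P_{\gamma^0},P_{\gamma^1})<\kappa_1$. They differ at time $0$, since the flow on $\cA$ is invertible. By Proposition \ref{prop:kappa}, $\|\gamma^0_t-\gamma^1_t\|\le Ce^{-c|t|}$. We extend the observation interval to $[0,T']$ with $T'=T+10KL$, which can only help the statistician. We may assume that $T'e^{-cL}$ is small, as the claim is otherwise trivial.

\emph{Step 1: a hypercube of parameters.} Apply Lemma \ref{lem:spec} to $K$ copies of $\gamma^0$, all with $L_j=4L$. We obtain $\theta^*\in U_0$ with $|\theta^*-\theta^0|\le Ce^{-cL}$, and times $s_j$ for which $s_1$ and all gaps $s_{j+1}-s_j$ lie in $[7L,9L]$, such that
\begin{equation}\label{base}
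\|\mu^{\theta^*}_{s_j+t}-\gamma^0_t\|\le Ce^{-cL},\qquad|t|\le3L .
\end{equation}
For $\iota\in\{0,1\}^K$ define
\[
y^\iota(t)=\begin{cases}\gamma^{\iota_j}_{t-s_j}&\text{if }|t-s_j|\le L\text{ for some }j,\\ \mu^{\theta^*}_t&\text{otherwise.}\end{cases}
\]
Outside the windows $[s_j-L,s_j+L]$ this is an orbit of $\Phi_{\theta^*}$, and inside them it is an orbit of $\Phi_{\theta^0}$. Near their endpoints it is within $Ce^{-cL}$ of $\mu^{\theta^*}_t$, by \eqref{base}. So Lemma \ref{lem:path} applies with $\vartheta=\theta^*$ and all $\eta_k\le Ce^{-cL}$. It provides $\theta^\iota$ with
\begin{equation}\label{cube}
|\theta^\iota-\theta^0|\le Ce^{-cL},\qquad\sup_{t\le T'}\|\mu^{\theta^\iota}_t-y^\iota(t)\|\le CT'e^{-cL}.
\end{equation}

If $\iota_j\ne\iota'_j$, then $\|\mu^{\theta^\iota}_{s_j}-\mu^{\theta^{\iota'}}_{s_j}\|\ge\frac12\|\gamma^0_0-\gamma^1_0\|$. Since $\Lambda_{s_j}\le Ce^{CKL}$ on $U_1$, it follows that $|\theta^\iota-\theta^{\iota'}|>2e^{-CKL}$ for a suitable $C$. An estimator with error at most $e^{-CKL}$ therefore identifies $\iota$. It remains to bound the probability of identifying $\iota$ under the uniform prior.

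\emph{Step 2: reduction to independent tests.} Let $R^\iota$ be the law on $[0,T']$ of $N$ independent diffusions with initial law $\mu_0$ and drift $b_{\theta^0}(\cdot,y^\iota(t))$. By (T3) and \eqref{cube},
\[
\|\P^{\theta^\iota}-R^\iota\|_{\TV}\le C\sqrt{NT'}\,T'e^{-cL}.
\]
The drifts of the laws $R^\iota$ differ only inside the windows. By Girsanov's formula, the pieces of the paths in these windows are a sufficient statistic.

On $[s_j-2L,s_j-L]$, the drift under $R^\iota$ is within $Ce^{-cL}$ of $b_{\theta^0}(\cdot,\gamma^{\iota_j}_{t-s_j})$. By (T3) and \eqref{mixing}, the conditional law of a particle at time $s_j-L$, given its past up to time $s_j-2L$, is within $Ce^{-cL}$ of $\gamma^{\iota_j}_{-L}$ in total variation. Let $P^L_\gamma$ be the restriction of $P_\gamma$ to $[-L,L]$. Replacing the pieces one at a time, we see that the law of the sufficient statistic is within $CNKe^{-cL}$ of
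\[
\bigotimes_{j=1}^K\big(P^L_{\gamma^{\iota_j}}\big)^{\otimes N}.
\]
In this product experiment the bits $\iota_j$ are independent under the posterior. The best probability of identifying all of them is thus at most $(1-p_N)^K$, where $p_N$ is the least average error for testing $P_{\gamma^0}^{\otimes N}$ against $P_{\gamma^1}^{\otimes N}$. These laws are not singular, so $p_N>0$. By (T1), $p_N\ge C^{-1}e^{-\kappa_1N}$ for all $N$. Adding the two total variation errors proves the proposition.
\end{proof}

We now deduce the lower bounds. In each case $A$ is a large constant, so that the parameters in Proposition \ref{prop:lower} belong to $U$.

For Theorem \ref{thm:rates}(ii), choose $\kappa^*<\kappa_1<\kappa_2<\kappa$, $K=\lceil e^{\kappa_2N}\rceil$ and $L=A(N+\log T)$. The right-hand side in the proposition tends to one, and $CKL\le e^{\kappa N}\log T$ for large $N$.

For Theorem \ref{thm:threshold}(ii), apply this with $\kappa'\in(\kappa^*,\alpha\kappa)$ in place of $\kappa$. For large $T$ we have $e^{\kappa'N}\log T\le T^{\kappa'/\kappa}\log T\le T^\alpha$.

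For Theorem \ref{thm:rates}(iii), fix $K$ with $(1-C^{-1}e^{-\kappa_1N})^K\le\eps/2$, and take $L=A\log T$. The last term in the proposition is then at most $\eps/2$ for all $T\ge2$.

For Theorem \ref{thm:rates}(iv), take $K=1$ and $L=A(N+\log T)$. The supremum in the proposition is at least $e^{-\kappa_1N}/(2C)$, so the maximal risk is at least $e^{-2CL-\kappa_1N}/(2C)$. \qed

\subsection{Proof of Theorem \ref{thm:IPS} and Corollary \ref{cor:IPS}}

In all $M$ equations \eqref{IPS}, replace the empirical measure by
\[
y(t)=\frac1{M-N}\sum_{j>N}\delta_{X^j_t}.
\]
Each drift changes by at most $CN/M$. By (T3), the law of the system changes by at most $CN\sqrt{T/M}$ in total variation. In the modified system, the last $M-N$ particles form a closed particle system. Given their paths, the first $N$ particles are independent diffusions with drift $b_\theta(\cdot,y(t))$ and initial law $\mu_0$.

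Define $\eta_k$ as in Lemma \ref{lem:path}, with $\vartheta=\theta$. We claim that
\begin{equation}\label{fluct}
\E\,\eta_k^2\le C/M\qquad\text{for all }k.
\end{equation}
This is the usual finite-time estimate \cite{Szn}. Condition on the configuration at time $r=S_0+(k-1)h$. Couple the last $M-N$ particles synchronously with independent diffusions $\bar X^j$ that start from the same points and have drift $b_\theta(\cdot,\Phi^t_\theta y(r))$. The average of their laws is $\Phi^t_\theta y(r)$. As $\nu>d/2+2$, the processes $\delta_{\bar X^j_t}$ are independent $H$-valued semimartingales with bounded coefficients. Doob's inequality therefore gives the bound $C/M$ for their empirical measure, and Gronwall's lemma transfers it to $y$. The argument for $\eta_0$ is the same, starting from the i.i.d.\ initial positions.

By \eqref{fluct}, the event $G=\{\max_{k\le\lceil T\rceil}\eta_k\le\eta_*\}$ has probability at least $1-CT/M$. On $G$, let $\theta'$ be the parameter given by Lemma \ref{lem:path}. The choices in its construction can be made measurably, so $\theta'$ is a measurable function of the last $M-N$ paths. Off $G$ put $\theta'=\theta$. Let $\pi$ be the law of $\theta'$. Lemma \ref{lem:path} and \eqref{fluct} give
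\[
\E|\theta'-\theta|^2\le\frac CM,\qquad
\E\Big[\mathbf 1_G\sup_{t\le T}\|\mu^{\theta'}_t-y(t)\|\Big]\le\frac{CT}{\sqrt M}.
\]
Apply (T3) conditionally on the last $M-N$ paths. The total error is at most
\[
C\big(N\sqrt{T/M}+T/M+\sqrt{NT^3/M}\big),
\]
which proves Theorem \ref{thm:IPS}.

In Corollary \ref{cor:IPS}, the total variation bound tends to zero. In part (i), $\log T\le\kappa'N$ eventually, for any $\kappa'\in(\kappa,\kappa^*)$. Take the interval $U$ and the estimator of Theorem \ref{thm:threshold}(i) for $\kappa'$, and let $\theta$ range over the middle half of $U$. With probability tending to one, $\theta'\in U$ and $|\widehat\theta_n-\theta'|\le e^{-\lambda T}\le M^{-1/2}$. This gives the first claim. For the second, (T3) shows that the laws of all $M$ paths under two parameters at distance $c(MT)^{-1/2}$ are within $1/2$ in total variation.

In part (ii), (T3) and Lemma \ref{lem:sens}(i) give $\|\P^{\theta'}-\P^\theta\|_{\TV}\le C\sqrt Ne^{CT}|\theta'-\theta|$ on $U_1$. For small $a$, it follows that $\|\Q^\theta_M-\P^\theta\|_{\TV}\to0$ uniformly in $\theta\in U_0$. Both statements of Theorem \ref{thm:threshold} then transfer. \qed

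\subsection{Proof of Proposition \ref{prop:example}}\label{sec:example}

Assumption \ref{A1} is clear. Let $\Psi^t$ be the semiflow obtained with $g=0$. For $J>1$, the one-dimensional Kuramoto equation has a stationary density $q_1(x)\propto\exp(\rho\cos x)$ with $\rho>0$. The linearisation at $q_1$, on perturbations of zero mass, is self-adjoint in a weighted $H^{-1}$ space. Its spectrum is discrete and nonpositive, and its kernel is $\R q_1'$; see \cite{BGPa} and \cite[Section 2.1]{BGPo}. Put $q=q_1^{\otimes3}$ and $q_\phi=q(\cdot-\phi)$ for $\phi\in\T^3$.

\emph{Step 1: the unperturbed flow.} The space $H_0$ is the direct sum of four subspaces that are invariant under $D\Psi^t(q)$. Three of them consist of the perturbations $v(x_j)\prod_{i\ne j}q_1(x_i)$ with $v$ of zero mass, and these follow the one-dimensional linearisation. The fourth consists of the perturbations with zero one-dimensional marginals. These follow the linear Fokker--Planck equation and decay exponentially. By parabolic smoothing, $D\Psi^t(q)$ therefore converges exponentially fast, in operator norm on $H_0$, to a projection onto the span of the $\partial_jq$.

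It follows that, for a large fixed $t$ and small $v$, we have $\Psi^t(q_\phi+v)=q_{\phi'}+v'$ with $|\phi'-\phi|\le C\|v\|$ and $\|v'\|\le\|v\|/2$. Iterating, every $\mu$ within a small distance $\eps$ of some $q_\phi$ satisfies $\|\Psi^t\mu-q_{\phi_\infty}\|\le C\eps e^{-ct}$, with $|\phi_\infty-\phi|\le C\eps$.

\emph{Step 2: the choice of $g$.} The term containing $g$ does not depend on $x$, so it only translates the solution:
\begin{equation}\label{skew}
\Phi^t_\theta\mu=(\Psi^t\mu)(\cdot-\chi_t),\qquad\dot\chi_t=\langle\Phi^t_\theta\mu,g(\cdot+\theta\mathbf e)\rangle,\qquad\chi_0=0 .
\end{equation}
On the invariant torus $\{q_\phi\}$ the dynamics is exactly
\[
\dot\phi=V(\phi+\theta\mathbf e),\qquad V(\phi)=\langle q_\phi,g\rangle .
\]
The Fourier coefficients of $q_1$ are ratios of modified Bessel functions, and they are all positive. So every trigonometric polynomial $V$ arises from a trigonometric polynomial $g$.

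The suspension of Plykin's attractor is a transitive hyperbolic attractor of a smooth flow in a solid torus, with one unstable direction. Such attractors persist under $C^1$ perturbations \cite{FH}, and trigonometric polynomials are dense in $C^1$. We can therefore choose $V$ so that its flow $\varphi^t$ on $\T^3$ has such an attractor $\cA_0$. Put $\cA=\{q_\phi:\phi\in\cA_0\}$ and $\mu_0=q_{\phi_0}$ with $\phi_0\in\cA_0$.

\emph{Step 3: the assumptions.} Assumption \ref{A2}(b) is inherited from $\cA_0$. By Step 1 and \eqref{skew}, an orbit that starts within $\eps$ of $\cA$ has the form $q_{\phi_t}+O(\eps e^{-ct})$, with $\dot\phi_t=V(\phi_t)+O(\eps e^{-ct})$. The argument for \eqref{trap}, applied to $\cA_0$, then gives Assumption \ref{A2}(a).

Let $\phi\in\cA_0$ and $\phi_t=\varphi^t\phi$. Differentiating \eqref{skew} gives, for $v\in H_0$,
\[
D\Phi^t(q_\phi)v=-\zeta_t\cdot\nabla q_{\phi_t}+O(e^{-ct}\|v\|),\qquad
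\dot\zeta_t=DV(\phi_t)\zeta_t+f_t,\qquad|f_t|\le Ce^{-ct}\|v\|.
\]
Here $\zeta_0$ and $f_t$ are linear maps of $v$, continuous in $\phi$. Let $\pi^{uc}$ be the projection onto the unstable and flow directions of $\cA_0$, along its stable direction, and put
\[
\zeta^\infty(v)=\pi^{uc}_\phi\zeta_0+\int_0^\infty\big(D\varphi^t(\phi)\big)^{-1}\pi^{uc}_{\phi_t}f_t\,dt .
\]
The integral converges exponentially and uniformly in $\phi$. By variation of constants, $D\Phi^t(q_\phi)v$ decays exponentially, with uniform constants, if $\zeta^\infty(v)=0$. Otherwise it does not tend to zero. Take $E^s=\ker\zeta^\infty$, which is therefore invariant. Let $E^u$ and $E^c$ be the images of the corresponding lines of $\cA_0$ under $\zeta\mapsto-\zeta\cdot\nabla q_\phi$. This splitting satisfies Assumption \ref{A2}(c).

Finally, $\mu^\theta_t=q_{\phi^\theta_t}$ with $\phi^\theta_t=\varphi^t(\phi_0+\theta\mathbf e)-\theta\mathbf e$. At $\theta=0$ we get $\partial_\theta\phi^\theta_t=D\varphi^t(\phi_0)\mathbf e-\mathbf e$. This grows exponentially if $\mathbf e$ has a nonzero unstable component at $\phi_0$, and then Assumption \ref{A3} holds. \qed

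\end{document}
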